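# Transmission eigenvalues in networks of time-reversal invariant chaotic cavities: circuit theory as an exact bound, and Thouless' law in arbitrary geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite networks of independent chaotic cavities with time-reversal symmetry ($\beta=1$), with arbitrary geometry, channel numbers and time-reversal invariant contacts. We prove that Nazarov's circuit theory, known as a large-$N$ approximation, bounds the mean generating function of the transmission eigenvalues at every finite $N$. For a fixed network it is exact up to $O(1)$ as $N\to\infty$. In particular the mean conductance never exceeds $1/R$, where $R$ is the classical resistance. For ideal contacts and $R\ge1$, all transport moments are at most $3e^{-R/10}$, whatever the network. We also bound the decay rate of the $k$ largest transmission eigenvalues from below by the thick-wire rate $k(k+1)R$, up to an explicit relative error and a term logarithmic in the lead size. The error is small when the classical voltage drops in small steps, and chains of cavities show that the coefficient $k(k+1)$ is optimal.

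## 1. Introduction

We consider networks of chaotic cavities with time-reversal symmetry. A *network* is a finite connected graph, possibly with multiple edges. Two nodes, called $1$ and $2$, are leads, and the others are cavities.

Each edge $e$ carries a *connector*: a fixed symmetric unitary matrix whose channels are divided between the two ends of $e$. Its nonzero transmission eigenvalues are denoted $\Gamma_{e,j}$, and we assume there is at least one. The connector is *ideal* if they all equal $1$. Let $N_v$ be the number of channels at the node $v$. Each cavity $v$ scatters with an independent matrix $U_v$ from the circular orthogonal ensemble COE$(N_v)$.

Let $S$ be the direct sum of the connectors and $U=\bigoplus_vU_v$. Write $C$ for the cavity channels and $O$ for the lead channels. The scattering matrix of the network is

$$\mathcal S=S_{OO}+S_{OC}U(1-S_{CC}U)^{-1}S_{CO}.\tag{1}$$

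The inverse exists almost surely, since $U$ is invariant under a uniform random phase. Let $\mathbf t$ be the block of $\mathcal S$ from lead $1$ to lead $2$, and let $T_1\ge\dots\ge T_{N_1}$ be the eigenvalues of $\mathbf t^\dagger\mathbf t$. The conductance, the transport moments and their generating function are

$$G=\sum_iT_i,\qquad \tau_n=\Big\langle\sum_iT_i^n\Big\rangle,\qquad \mathcal F(\lambda)=\sum_i\ln\big(1+T_i\sinh^2\lambda\big).$$

For a single cavity with ideal contacts and $N_1\le N_2$, the $T_i$ have the Jacobi density [1]

$$\mathcal P(T_1,\dots,T_{N_1})\propto\prod_{i<j}|T_i-T_j|\prod_iT_i^{(N_2-N_1-1)/2}.\tag{2}$$

Livan and Vivo [2] and Mezzadri and Simm [3] obtained from it the moments $\tau_n$ at finite channel numbers. No comparable density is known for a general network. The description in use is circuit theory [4], derived for many channels by a saddle-point argument. It assigns a real potential $\theta_v$ to each node and sets

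$$\mathcal E(\theta)=\sum_{e=uv}\sum_j\ln\big(1+\Gamma_{e,j}\sinh^2(\theta_u-\theta_v)\big),\qquad \mathcal A(\lambda)=\min_{\theta_1=0,\ \theta_2=\lambda}\mathcal E(\theta).$$

We also need two classical resistances between the leads. The Ohmic resistance $R$ is computed from Kirchhoff's laws with edge conductances $\sum_j\Gamma_{e,j}$. The resistance $R_*$ is computed with edge conductances $\sum_j(1-\ln\Gamma_{e,j})^{-1}$. For ideal connectors $R_*=R$.

This paper has two aims:

- to turn circuit theory into an exact statement at finite channel numbers;
- to prove, in arbitrary geometry, Thouless' prediction [5] that transmission becomes exponentially small once the classical resistance exceeds the resistance quantum.

**Theorem 1.** *For every network the following hold.*

*(a) For all $\lambda\ge0$,*

$$\boxed{\ \langle\mathcal F(\lambda)\rangle\le\mathcal A(\lambda)\ }\tag{3}$$

*(b) If $0=\phi_1\le\phi_v\le\phi_2<\pi/2$ for all nodes $v$, then $\langle\mathcal F(i\phi_2)\rangle\ge\mathcal E(i\phi)$.*

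*(c) Fix the network and $\lambda$, and replace every connector by $N\ge2$ parallel copies. Then*

$$N\mathcal A(\lambda)-c\le\langle\mathcal F(\lambda)\rangle\le N\mathcal A(\lambda),$$

*with $c$ independent of $N$. Moreover $\tau_n/N$ converges to $(-1)^{n-1}n$ times the coefficient of $s^n$ in $\mathcal A$, where $s=\sinh^2\lambda$.*

**Theorem 2.** *For every network and $1\le k\le N_1$,*

$$\langle G\rangle\le\frac1R,\qquad e^{\langle\ln G\rangle}\le\frac{e^{R_*}-1}{\sinh^2R_*},\qquad -\langle\ln(T_1\cdots T_k)\rangle\ge k^2R_*-k\ln4.\tag{4}$$

*If all connectors are ideal and $R\ge1$, then for all real $n\ge1/2$,*

$$\boxed{\ \tau_n\le3e^{-R/10}\ }\tag{5}$$

No constant here depends on the graph or on the channel numbers. The second bound in (4) behaves as $1/R_*$ for small $R_*$ and as $4e^{-R_*}$ for large $R_*$. For ideal contacts it therefore contains both Ohm's law and localization.

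For a thick isotropic wire, the Dorokhov–Mello–Pereyra–Kumar theory [1,6] gives the larger rate $k(k+1)R$ in place of $k^2R$. Our last theorem recovers this rate without isotropy. Let $h$ be the classical voltage for a unit current, with $h(1)=0$ and $h(2)=R$. For each node $v\ne2$, let $\eta_v$ be the largest voltage drop on an edge that meets the level of $v$:

$$\eta_v=\max\{h(y)-h(u):\ u\sim y,\ h(u)\le h(v)\le h(y)\},\qquad \delta^2=\frac1R\sum_{v\ne2}\eta_v^2 .$$

**Theorem 3.** *For every network with $R\ge1$, and $1\le k\le N_1$,*

$$\boxed{\ -\langle\ln(T_1\cdots T_k)\rangle\ge k(k+1)(1-26k\delta)R-k\ln(eN_1)\ }\tag{6}$$

*The coefficient $k(k+1)$ is optimal: it is attained asymptotically by chains with $\delta\to0$ and $R\to\infty$.*

For example, take $L$ layers of $A$ cavities each. Join corresponding cavities of consecutive layers, and join the end layers to the leads, by ideal $N$-channel links. Allow *any* connectors within the layers. Then $R=(L+1)/(NA)$ and $\delta^2\le1/N$, uniformly in $L$ and $A$.

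The closest earlier result we know is due to Pilgram, Samuelsson, Förster and Büttiker [7]. They showed that averaging over the phase of one single-channel mirror reproduces one dephasing probe, and noted that the equality fails for two or more probes. Theorem 1 shows that time-reversal symmetry turns this equality into an inequality that can be iterated.

Corrections to circuit theory were computed perturbatively in [8]. Localization lengths have been bounded rigorously for one-dimensional band and block matrices [9,10], and a recent preprint [11] announces pure point spectrum for the two-dimensional Anderson model. Those works treat specific lattice Hamiltonians. We know of no earlier bound that is uniform over all geometries.

The paper is organized as follows. Section 2 describes how a cavity is closed and proves Theorem 1(a,b). Section 3 proves Theorem 2. Section 4 proves Theorem 3 and compares the bounds with exact results. Section 5 concludes. Appendix A gives the physical interpretation, and Appendix B proves Theorem 1(c).

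## 2. Closing a cavity

In this section $S$ is any symmetric unitary matrix, $v$ is a set of $M$ of its channels, and $v'$ is the set of the remaining channels. *Closing* $v$ with a symmetric unitary $U$ gives the symmetric unitary matrix

$$S^U=S_{v'v'}+S_{v'v}U(1-S_{vv}U)^{-1}S_{vv'}.$$

Closing all cavities one after another, in any order, gives (1).

### 2.1 A continuous interpolation

Let $B$ be the complex symmetric $M\times M$ Brownian motion with

$$dB_{ij}\,d\bar B_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\,dt,\qquad dB_{ij}\,dB_{kl}=0 .$$

Then

$$\operatorname{tr}(P\,dB\,X\,d\bar B)=\{P,X\}\,dt,\qquad \{P,X\}:=\operatorname{tr}P\operatorname{tr}X+\operatorname{tr}(PX^T).\tag{7}$$

Suppose $dA$ is linear in $dB$ and $dA'$ is linear in $d\bar B$. By Itô's formula, the drift term of $\ln\det(1-AA')$ is

$$-\operatorname{tr}\big[(1-AA')^{-1}\,dA\,(1-A'A)^{-1}\,dA'\big].\tag{8}$$

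**Lemma 1.** *There is a process $S(t)$ of symmetric unitary matrices, with $S(0)=S$, whose blocks $\Sigma=S(t)_{v'v'}$ and $W=S(t)_{v'v}$ satisfy*

$$d\Sigma=W\,dB\,W^T.\tag{9}$$

*The matrix $W(t)$ equals $W(0)$ times an invertible matrix. Almost surely $\Sigma(t)\to S^U$ as $t\to\infty$, where $U$ is distributed according to COE$(M)$.*

*Proof.* We use the invariant Brownian motion on the Siegel disc of symmetric matrices $Z$ with $\|Z\|<1$:

$$dZ=D\,dB\,D^T,\qquad D=(1-Z\bar Z)^{1/2},\qquad Z(0)=0.$$

By (8), $\ln\det(1-Z\bar Z)$ has constant drift $-M(M+1)$. Its martingale part is $-2\operatorname{Re}\int\operatorname{tr}(\bar Z\,dB)$, which has bounded coefficients. So $Z$ does not reach the boundary in finite time.

The process $Z$ is a bounded martingale, so it converges and has finite quadratic variation. Hence $\int_0^\infty(\operatorname{tr}D^2)^2dt<\infty$, and the limit $U$ is unitary. The law of $U$ is invariant under $U\mapsto VUV^T$ for unitary $V$, and this characterizes the COE.

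Attach to $v$ the symmetric unitary scatterer $\begin{pmatrix}Z&D\\D^T&-\bar Z\end{pmatrix}$, and call the combined scattering matrix $S(t)$. Its blocks are

$$\Sigma=S_{v'v'}+S_{v'v}Z(1-S_{vv}Z)^{-1}S_{vv'},\qquad W=S_{v'v}(1-ZS_{vv})^{-1}D .$$

Since $\Sigma$ is holomorphic in $Z$, there is no Itô correction, and (9) follows. ∎

### 2.2 Two supermartingales

A *potential* is a function on the channels, regarded as a diagonal matrix. For potentials $\theta$ and $f$, put $z=\tanh\theta$ and

$$F(S,\theta)=\ln\det\frac{1+e^{-2\theta}Se^{2\theta}S^\dagger}{2}=\ln\det(1-zSz\bar S)-\ln\det(1-z^2),\tag{10}$$

$$Q(S,f)=\frac12\sum_{x,y}|S_{xy}|^2(f_x-f_y)^2=\operatorname{tr}f^2-\operatorname{tr}(fSf\bar S).$$

The two forms of $F$ agree because $e^{2\theta}=(1+z)(1-z)^{-1}$. The first form shows that $F$, like $Q$, is unchanged when a constant is added to the potential. Both functions are additive over direct sums.

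We allow real $\theta$, and also $\theta=i\phi$ with $\max\phi-\min\phi<\pi/2$. In both cases, after a constant shift of $\theta$, the matrix $e^{2\theta}+Se^{2\theta}S^\dagger$ has positive definite real part. So the determinant in (10) does not vanish. It is real by the second form, and it is positive by continuity from $\theta=0$. Thus $F$ is real, and is bounded in $S$ by compactness.

Suppose that $\theta$ takes only the values $0$ and $\lambda$, and let $T_i$ be the transmission eigenvalues between these two groups of channels. Then (10) gives

$$F(S,\theta)=\sum_i\ln(1+T_i\sinh^2\lambda).\tag{11}$$

**Lemma 2.** *Let the potentials be constant on $v$. Along the process of Lemma 1:*

*(i) $F(S(t),\theta)$ is a supermartingale for real $\theta$, and a submartingale for $\theta=i\phi$.*

*(ii) If $f$ is real and vanishes on $v$, the drift of $Q(S(t),f)$ is $-(\operatorname{tr}Y)^2-\operatorname{tr}Y^2$, where $Y=W^\dagger fW$.*

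*Proof.* Shift $\theta$ so that it vanishes on $v$. Up to a constant, $F$ then equals $\ln\det(1-z\Sigma z\bar\Sigma)$. Apply (8) with $A=z\Sigma$ and $A'=z\bar\Sigma$. For real $z$, equations (7) and (9) give the drift

$$-\{J,\bar J\}=-(\operatorname{tr}J)^2-\operatorname{tr}J^2,\qquad J=W^\dagger(1-z\Sigma z\Sigma^\dagger)^{-1}zW .$$

Here we used that $J$ is Hermitian, so the drift is nonpositive. For imaginary $z$, the matrix $J$ is $i$ times a Hermitian matrix, and the same computation gives a nonnegative drift.

For (ii), $Q$ equals a constant minus $\operatorname{tr}(f\Sigma f\bar\Sigma)$, so its drift is $-\{Y,\bar Y\}$. ∎

By bounded convergence, closing $v$ with a COE matrix does not increase the mean of $F$ (for real $\theta$) or of $Q$. We now close the cavities one at a time. For any symmetric unitary $S$, and real potentials constant on each cavity, this gives

$$\boxed{\ \langle F(\mathcal S,\theta|_O)\rangle\le F(S,\theta),\qquad\langle Q(\mathcal S,f|_O)\rangle\le Q(S,f)\ }\tag{12}$$

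The first inequality is reversed for $\theta=i\phi$.

When $S$ is the direct sum of the connectors, (11) gives $F(S,\theta)=\mathcal E(\theta)$ and $F(\mathcal S,\theta|_O)=\mathcal F(\theta_2-\theta_1)$. This proves Theorem 1(a,b).

## 3. Bounds valid in every geometry

### 3.1 Conductance and logarithmic averages

Take $f=h/R$ in (12). The left side is $\langle G\rangle$ and the right side is $1/R$. This is the first bound in (4).

For the other two we need the inequality

$$\ln(1+\Gamma\sinh^2x)\le x^2/\varrho,\qquad\varrho=1-\ln\Gamma,\quad0<\Gamma\le1.\tag{13}$$

To prove it, compare the Taylor coefficients of $1+\Gamma\sinh^2x$ and $e^{x^2/\varrho}$. It suffices that, for $j\ge1$,

$$\varrho^je^{1-\varrho}\le b_j:=\frac{(2j)!}{2^{2j-1}j!}.$$

The left side is at most $a_j=j^je^{1-j}$. We have $a_1=b_1=1$, and by concavity of the logarithm

$$\frac{a_{j+1}}{a_j}=\exp\int_j^{j+1}\ln u\,du\le j+\frac12=\frac{b_{j+1}}{b_j}.$$

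This proves (13). Combining (3), (13) and the classical Dirichlet principle, we obtain

$$\langle\mathcal F(\lambda)\rangle\le\lambda^2/R_* .\tag{14}$$

Now $\mathcal F(\lambda)\ge\ln(1+G\sinh^2\lambda)$, which is a convex function of $\ln G$. Jensen's inequality and the choice $\lambda=R_*$ give the second bound in (4).

Also $1+T\sinh^2\lambda\ge T\cosh^2\lambda\ge Te^{2\lambda}/4$. Keeping the first $k$ terms of $\mathcal F$ and choosing $\lambda=kR_*$ gives the third bound.

### 3.2 Moments

Let all connectors be ideal. Since $T_i\le1$, it suffices to bound

$$\Xi=\sum_i\sqrt{T_i}=\frac1\pi\int_0^\infty\sum_i\ln(1+T_i\sigma^2)\,\frac{d\sigma}{\sigma^2}.\tag{15}$$

Substituting $\sigma=\sinh\lambda$ and using (14), we get

$$\langle\Xi\rangle\le\frac{2}{\pi R}\int_0^\infty\frac{\lambda\,d\lambda}{\sinh\lambda}=\frac{\pi}{2R}.\tag{16}$$

This already gives (5) for $1\le R<3$, so assume $R\ge3$.

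We use two elementary facts about the unit current. First, no edge carries more than the total current, so $h$ drops by at most $1$ along each edge. Second, let $\varphi$ be a nondecreasing $1$-Lipschitz function, and let $g_e$ be the edge conductances. Then

$$\sum_eg_e\big(\nabla_e\varphi(h)\big)^2\le\sum_eg_e\,\nabla_e\varphi(h)\,\nabla_eh=\varphi(R)-\varphi(0).\tag{17}$$

For $1\le\ell<R$, define the network $\mathcal N_\ell$ by keeping the cavities with $h<\ell$ and treating all channels at nodes with $h\ge\ell$ as lead $2$. Let $\mathcal N_R$ be the original network. A superscript $(\ell)$ will refer to $\mathcal N_\ell$. By (17), $\mathcal N_1$ has resistance at least $1$, so (16) gives $\langle\Xi^{(1)}\rangle\le\pi/2$.

**Lemma 3.** *If $\ell\ge1$ and $\ell+2\le\ell'\le R$, then $\langle\Xi^{(\ell')}\rangle\le\frac{13}{16}\langle\Xi^{(\ell)}\rangle$.*

*Proof.* Condition on the cavities with $h<\ell$ and close them. The resulting matrix is a direct sum of two parts. One part joins lead $1$ to nodes with $\ell\le h<\ell+1$, and has transmission eigenvalues $T_i^{(\ell)}$. The other consists of the connectors with both ends in $\{h\ge\ell\}$.

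Apply (12) to this matrix. Take $\theta=0$ on lead $1$, and on the remaining nodes take

$$\theta=\mu+(\lambda-\mu)\min\big(1,(h-\ell-1)_+\big).$$

By (11), (13) and (17), the conditional mean of $\mathcal F^{(\ell')}(\lambda)$ is at most $\mathcal F^{(\ell)}(\mu)+(\lambda-\mu)^2$. This is a one-sided form of the scaling equation of Beenakker, Rejaei and Melsen [12].

Put $\sinh\lambda=e^y$, $T_i^{(\ell)}=e^{-2x_i}$ and $q(y)=\ln(1+e^{2y})$, omitting zero eigenvalues. For $d\ge0$, choose $\mu=(\lambda-d)_+$, so that $\sinh\mu\le e^{y-d}$. The conditional mean is then at most

$$\inf_{d\ge0}\Big[\sum_iq(y-x_i-d)+d^2\Big]\le\sum_i\tilde q(y-x_i),\qquad\tilde q(y)=\min_{d\ge0}\big[q(y-d)+d^2\big].$$

To see the last inequality, take for $d$ the largest of the individual minimizers and use that $q$ is increasing.

By (15), the conditional mean of $\Xi^{(\ell')}$ is at most $\kappa\,\Xi^{(\ell)}$, where $\kappa=\frac1\pi\int e^{-y}\tilde q(y)\,dy$. The minimizer $d=p\in(0,1)$ in the definition of $\tilde q$ satisfies

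$$y=p+\tfrac12\ln\frac p{1-p},\qquad\tilde q'(y)=2p .$$

Integrating by parts twice and using $e^{-p}\le1-p+p^2/2$, we find

$$\kappa=\frac2\pi\int_0^1e^{-p}\sqrt{\frac{1-p}p}\,dp\le1-\frac14+\frac1{16}=\frac{13}{16}.\qquad∎$$

Starting from $\ell=1$, the lemma can be applied $\lfloor(R-1)/2\rfloor$ times, with the last step ending at $R$. Hence

$$\langle\Xi\rangle\le\frac\pi2\Big(\frac{13}{16}\Big)^{(R-3)/2}\le3e^{-R/10}.$$

This completes the proof of Theorem 2.

## 4. The optimal rate

The drift in Lemma 2 has two terms. The square of the trace is classical, while the trace of the square is coherent backscattering. So far we have used only the sign of their sum. We now keep the second term, which raises $k^2$ to $k(k+1)$.

The connectors are again arbitrary. We may assume $26k\delta<1$, since otherwise (6) is trivial.

### 4.1 Reduction to $k$ incoming channels

Change the basis of lead $1$ by an independent Haar unitary matrix $V$. Let $K$ be the first $k$ channels in the new basis, and let $\mathbf t_K$ be the corresponding columns of $\mathbf t$. Then

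$$\det(\mathbf t_K^\dagger\mathbf t_K)\ge T_1\cdots T_k\,|\det V_0|^2,$$

where $V_0$ is distributed as a $k\times k$ corner of $V$. With $\psi$ the digamma function,

$$\langle\ln|\det V_0|^2\rangle=\sum_{j=0}^{k-1}\big[\psi(k-j)-\psi(N_1-j)\big]\ge-k\ln(eN_1).$$

Next, close the other $N_1-k$ channels of lead $1$ with an auxiliary COE cavity $U_0$. This cannot decrease $\langle\ln\det(\mathbf t_K^\dagger\mathbf t_K)\rangle$. Indeed, if $U_0$ is replaced by $\zeta U_0$, the log-determinant is subharmonic in $|\zeta|\le1$, and $\zeta=0$ corresponds to leaving the channels open.

It therefore suffices to prove, for the modified network,

$$\Lambda:=-\langle\ln\det(\mathbf t_K^\dagger\mathbf t_K)\rangle\ge k(k+1)(1-26k\delta)R.\tag{18}$$

We may assume that $\Lambda<\infty$.

### 4.2 Closing the cavities in order of voltage

Close the auxiliary cavity first. Then close the other cavities in order of increasing $h$, running the process of Lemma 1 for each.

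At any moment, call *outputs* the channels outside $K$ that are still present. From now on $\mathbf t$ denotes the current block from $K$ to the outputs, and $\mathbf r$ the reflection block on $K$. Put

$$\Theta=\mathbf t^\dagger\mathbf t=1-\mathbf r^\dagger\mathbf r,\qquad X=\mathbf t\,\Theta^{-1}\mathbf t^\dagger .$$

By Lemma 1, a vector in the kernel of $\mathbf t$ stays there for ever. Since $\Lambda<\infty$, the matrix $\Theta$ is almost surely invertible throughout. Thus $X$ is an orthogonal projection of rank $k$.

While the cavity $v$ is being closed, let $f=h-h(v)\ge0$ on the outputs and $f=0$ on $K$. Define

$$I=\operatorname{tr}X_{vv},\qquad Y=W^\dagger fW,\qquad\omega=\|W\|^2 .$$

An output can be reached from $K$ or from $v$ only if its node is $v$, or is adjacent to $v$, to lead $1$, or to a closed cavity. Hence $0\le f\le\eta_v$ on every nonzero row of $\mathbf t$ and of $W$.

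**Lemma 4.** *While $v$ is being closed:*

*(i) The drift of $-\ln\det\Theta$ is at least $(1+1/k)I^2$, and its quadratic variation grows at rate at most $4I^2$.*

*(ii) The drift of $\operatorname{tr}(Xh)$ is at most $I\operatorname{tr}Y+(k+2)\eta_vI\omega+6\eta_vI^2$.*

*Proof.* Let $\mathbf c=S(t)_{v'K}$ and $\mathbf t_v=S(t)_{vK}$. By (9), $d\mathbf c=W\,dB\,\mathbf t_v$. With $E=1_K-\epsilon f$ we have

$$\Theta+\epsilon\,\mathbf t^\dagger f\mathbf t=1-\mathbf c^\dagger E\mathbf c .$$

By (7) and (8), the logarithm of the determinant of this matrix has drift $-\{P_\epsilon,X_\epsilon\}$, where

$$P_\epsilon=W^\dagger(1-E\mathbf c\mathbf c^\dagger)^{-1}EW,\qquad X_\epsilon=\mathbf t_v(1-\mathbf c^\dagger E\mathbf c)^{-1}\mathbf t_v^\dagger .$$

By the symmetry of $S(t)$, the $K$-rows of $W$ form the matrix $\mathbf t_v^T$, and

$$1+\mathbf r\Theta^{-1}\mathbf r^\dagger=\bar\Theta^{-1}.\tag{19}$$

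Therefore $X_0=X_{vv}$ and $P_0=\bar X_{vv}$. The drift of $-\ln\det\Theta$ is thus $I^2+\operatorname{tr}X_{vv}^2$. Since $X_{vv}$ has rank at most $k$, we have $\operatorname{tr}X_{vv}^2\ge I^2/k$.

The martingale part of $-\ln\det\Theta$ is $2\operatorname{Re}\int\operatorname{tr}(H\,dB)$, where

$$H=\mathbf t_v\Theta^{-1}\mathbf r^\dagger\mathbf t_v^T=(\mathbf t_v\Theta^{-1/2})\,\mathbf r^\dagger\,(\mathbf t_v\Theta^{-1/2})^T .$$

The Hilbert–Schmidt norm of $H$ is at most $I$. This proves (i).

For (ii), differentiate at $\epsilon=0$. The derivative of the log-determinant is $\operatorname{tr}(Xf)=\operatorname{tr}(Xh)-kh(v)$. Also

$$\partial_\epsilon X_\epsilon=-(XfX)_{vv},\qquad\partial_\epsilon P_\epsilon=-\tilde Y,\qquad\tilde Y=(W+W')^\dagger f\,(W+W').$$

Here $W'$ agrees with $\mathbf t\,\Theta^{-1}\mathbf r^\dagger\mathbf t_v^T$ on the outputs in $v'$, and vanishes on $K$. So the drift of $\operatorname{tr}(Xh)$ equals

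$$\{\tilde Y,X_{vv}\}+\{\bar X_{vv},(XfX)_{vv}\}.$$

The second term is at most $2\eta_vI^2$, because $0\le(XfX)_{vv}\le\eta_vX_{vv}$. The first term is at most $I(\operatorname{tr}\tilde Y+\|\tilde Y\|)$.

By (19), $W'^\dagger W'\le\bar X_{vv}$. Hence $W'$ has rank at most $k$, Hilbert–Schmidt norm at most $\sqrt I$, and trace norm at most $\sqrt{kI}$. It follows that

$$\operatorname{tr}\tilde Y\le\operatorname{tr}Y+2\eta_v\sqrt{k\omega I}+\eta_vI,\qquad\|\tilde Y\|\le2\eta_v\omega+2\eta_vI .$$

Using $2\sqrt{k\omega I}\le k\omega+I$ gives (ii). ∎

### 4.3 Proof of the bound (6)

Write $\int_v$ for the time integral over the closing of $v$, and put

$$\mathcal I=\Big\langle\sum_v\int_vI^2\,dt\Big\rangle .$$

We first show that

$$\Lambda\ge(1+1/k)\,\mathcal I,\qquad\Big\langle\sum_v\int_v(\operatorname{tr}Y)^2dt\Big\rangle\le R,\qquad\Big\langle\int_v\omega^2dt\Big\rangle\le2 .\tag{20}$$

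*First bound.* Split the increment of $-\ln\det\Theta$ during one closing into an increasing part $\mathcal D$ and a local martingale $\mathcal M$. Lemma 4(i) gives $[\mathcal M]\le4\mathcal D$. By the exponential martingale inequality, $\sup_t(-\mathcal M-\mathcal D/2)$ is integrable.

Since $-\ln\det\Theta\ge0$ and $\Lambda<\infty$, summing over the cavities shows that each $\mathcal D(\infty)$ is integrable. Each $\mathcal M$ is therefore bounded in $L^2$ and has mean zero. The bound now follows from Lemma 4(i).

*Second bound.* Follow $Q$ for the potential equal to $h$ on the outputs and to $h(v)$ on $K$. Before the auxiliary cavity is closed, with potential $0$ on all of lead $1$, we have $Q=R$. Closing that cavity does not increase the mean of $Q$.

Between two closings we raise the potential on $K$ to the lowest value of $h$ among the outputs, which can only lower $Q$. During a closing, the drift of $Q$ is at most $-(\operatorname{tr}Y)^2$ by Lemma 2(ii). Since $Q\ge0$, the bound follows.

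*Third bound.* The quantity $w=\operatorname{tr}W^\dagger W$ is the value of $Q$ for the potential equal to $1$ on $v'$ and $0$ on $v$. Its drift is at most $-w^2$. Hence $\langle w(t)\rangle\le1/t$, and $\langle\int_1^\infty w^2dt\rangle\le\langle w(1)\rangle\le1$. Finally $\omega\le\min(1,w)$. This proves (20).

Now follow $\operatorname{tr}(Xh)$. It starts at a value at most $k\eta_1$ and ends at $kR$. During the closing of $v$ it increases by at most $k\eta_v$.

By the definition of $\delta$, the sum of $\eta_v$ over the nodes with $\eta_v>\delta$ is at most $\delta R$. If lead $1$ is not among these nodes, then $\eta_1\le\delta\le\delta R$. So the cavities with $\eta_v\le\delta$ contribute a total increase of at least $k(1-2\delta)R$.

Apply Lemma 4(ii) to these cavities. Taking expectations is justified by stopping, since $\operatorname{tr}(Xh)$ is bounded and the bound on its drift is nonnegative. By the Cauchy–Schwarz inequality and (20),

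$$k(1-2\delta)R\le\sqrt{\mathcal IR}\,\big(1+\sqrt2(k+2)\delta\big)+6\delta\,\mathcal I .$$

If $\mathcal I\le k^2R$, the right side is at most $\sqrt{\mathcal IR}\,(1+11k\delta)$. So in all cases

$$\mathcal I\ge k^2R\Big(\frac{1-2\delta}{1+11k\delta}\Big)^2\ge k^2(1-26k\delta)R .$$

Together with the first bound in (20), this proves (18), and hence (6).

### 4.4 Comparison with exact results

Consider a chain of $L$ cavities with ideal links. The link to lead $1$ has $k$ channels, and all other links have $N\ge k$ channels. Then $R=1/k+L/N$, and $\delta^2\to1/N$ as $L\to\infty$.

The quantity $\langle\ln(T_1\cdots T_k)\rangle$ is additive along the chain. To see this, add one cavity at the end. By the polar decomposition [1], the existing chain totally reflects $N-k$ of the channels that face the new cavity. Closing these channels leaves a COE$(k+N)$ matrix, by invariance.

The remaining series composition has transmission block $\mathbf t_2(1-\mathbf r_1'\mathbf r_2)^{-1}\mathbf t_1$, where $\mathbf t_1$, $\mathbf r_1'$ and $\mathbf r_2$ are $k\times k$. The mean of $\ln|\det(1-\mathbf r_1'\mathbf r_2)|$ vanishes, because $\mathbf r_2$ is invariant under a uniform phase.

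Each cavity therefore contributes the value given by (2) with $(N_1,N_2)=(k,N)$. By Selberg's integral,

$$-\langle\ln(T_1\cdots T_k)\rangle=L\sum_{j=0}^{k-1}\Big[\psi\Big(\frac{N+k+1-j}2\Big)-\psi\Big(\frac{N-j}2\Big)\Big].\tag{21}$$

For fixed $k$, this equals $k(k+1)(L/N)(1+O(1/N))$. Letting first $L\to\infty$ and then $N\to\infty$ shows that the coefficient in (6) is optimal. This completes the proof of Theorem 3.

For $k=1$, equation (21) reads $\langle\ln G\rangle=-2(R-1)$, exactly and for every $N$. So the exponential decay in Theorem 2 has the right order in $R$.

The restriction to $\beta=1$ is necessary for (3). Take one cavity with two ideal single-channel contacts, so that $R=2$ and $\mathcal A(\lambda)=4\ln\cosh(\lambda/2)$. In the symmetry class $\beta$, the density of $T$ is proportional to $T^{\beta/2-1}$ [1].

- For $\beta=4$, $\langle G\rangle=2/3$ exceeds $1/R$, so (3) fails for small $\lambda$.
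- For $\beta=2$, $\langle\mathcal F(\lambda)\rangle-\mathcal A(\lambda)\to\ln4-1>0$ as $\lambda\to\infty$.

## 5. Conclusions

For networks of time-reversal invariant cavities, circuit theory is an exact one-sided bound at all channel numbers. With ideal contacts, the classical resistance alone then forces all transport moments to be exponentially small, whatever the geometry. When $\delta$ is small and $R$ is large compared with $\ln(eN_1)$, no geometry localizes appreciably more slowly than the isotropic wire.

The constant $1/10$ in (5) is not optimized, and we have not removed the error term in (6). Equation (21) suggests that $\langle\ln G\rangle\le-2(R-1)$ holds for every network with ideal connectors and $N_1=1$. We leave this as a conjecture. It also remains open whether the bound $\langle G\rangle\le1/R$ holds for networks of $\beta=2$ cavities.

## Appendix A. Transport interpretation

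Conductances are measured in units of $e^2/h$ per spin direction. With $\sinh^2\lambda=e^\chi-1$, the function

$$\mathcal F=\sum_i\ln\big(1+(e^\chi-1)T_i\big)$$

is the zero-temperature cumulant generating function of the transmitted charge [13]. Parts (a) and (b) of Theorem 1 cover $\chi\ge0$ and $\chi\le0$ respectively, and hence all real counting fields.

The resistance $R$ is the one obtained by replacing each cavity with an ideal voltage probe [14]. The bound $\langle G\rangle\le1/R$ therefore says that, in these networks, quantum interference never raises the mean conductance. This is a non-perturbative form of weak localization.

## Appendix B. Large $N$ asymptotics

We first prove a lower bound that complements (3). If $N_v\ge2$ for every cavity, then

$$\langle\mathcal F(\lambda)\rangle\ge-2\ln\int e^{-\mathcal E(\theta)/2}\prod_vc_{N_v}\,d\theta_v,\qquad c_M^{-1}=\int_{\mathbb R}\frac{d\theta}{\cosh^M\theta}.\tag{22}$$

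The integral runs over the cavity potentials, with $\theta_1=0$ and $\theta_2=\lambda$. The computation is a rank-one case of the colour–flavour transformation [15].

We work in the Bargmann–Fock space, with one complex variable for each channel. For a symmetric matrix $A$ with $\|A\|<1$, let $\Omega_A(a)=\exp(a^TAa/2)$. The standard Gaussian integral [16] gives the inner product

$$(\Omega_{A'},\Omega_A)=\det(1-A\bar A')^{-1/2}.$$

Fix $\rho<1$. Pairing $\Omega_{\rho S}$ with $\Omega_{\rho\bar U}$ in the cavity variables only gives

$$\det(1-\rho^2S_{CC}U)^{-1/2}\,\Omega_{\mathcal S_\rho},$$

where $\mathcal S_\rho$ is $\rho$ times the matrix (1) with $U$ replaced by $\rho^2U$.

For a cavity with $M$ channels, the COE average of $|\Omega_{\rho\bar U}\rangle\langle\Omega_{\rho\bar U}|$ commutes with the unitary group. By Schur's lemma it is a scalar on the homogeneous polynomials of each degree. The scalar is zero in odd degrees. Comparing traces, its value in degree $2j$ is

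$$\rho^{2j}\,\frac{(M/2)_j/j!}{(M)_{2j}/(2j)!}=\rho^{2j}\,\frac{(1/2)_j}{((M+1)/2)_j}.$$

These scalars are the moments of $\rho x$, where $x$ has density $c_M(1-x^2)^{M/2-1}$ on $(-1,1)$. So the averaged operator is the mean of the dilation $a\mapsto\rho xa$.

Let $z_O$ equal $0$ on lead $1$ and $\tanh\lambda$ on lead $2$. Take the matrix element, in the paired vector, of the dilation by $z_O$, and average over $U$. This gives

$$\Big\langle|\det(1-\rho^2S_{CC}U)|^{-1}\det(1-z_O\mathcal S_\rho z_O\bar{\mathcal S}_\rho)^{-1/2}\Big\rangle=\mathbb E_x\det(1-zSz\bar S)^{-1/2}.\tag{23}$$

Here the $x_v$ are independent, $z=\rho^2x_v$ on the cavity $v$, and $z=\rho z_O$ on the leads.

By (10), the integrand on the right is $e^{-\mathcal E(\theta)/2}\det(1-z^2)^{-1/2}$, with $z=\tanh\theta$. For $M\ge2$,

$$(1-x_v^2)^{M/2-1}(1-z_v^2)^{-M/2}\,dx_v\le\rho^{-2}\,d\theta_v .$$

On the left of (23), apply Jensen's inequality, and use $\langle\ln|\det(1-\rho^2S_{CC}U)|\rangle=0$, which follows from phase invariance.

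Now let $\rho\to1$. Dominated convergence applies because the network is connected, so that $\mathcal E$ grows linearly at infinity. The factors $\det(1-z_O^2)$ on the two sides cancel, and (22) follows.

To prove Theorem 1(c), replace every connector by $N$ copies. Then $\mathcal E$ becomes $N\mathcal E$, and $N_v$ becomes $NN_v$. If $\Gamma=\cosh^{-2}y$, then

$$\ln(1+\Gamma\sinh^2x)=\ln\cosh(x+y)+\ln\cosh(x-y)+\ln\Gamma .$$

So $\mathcal E$ is convex in the cavity potentials, with positive definite Hessian. If there are $m$ cavities, Laplace's method gives

$$\int e^{-N\mathcal E/2}\,d\theta=O\big(N^{-m/2}e^{-N\mathcal A/2}\big).$$

Since $\cosh\theta\le e^{\theta^2/2}$, we have $c_M\le\sqrt{M/2\pi}$. The powers of $N$ therefore cancel in (22), and $\langle\mathcal F(\lambda)\rangle\ge N\mathcal A(\lambda)-c$.

Finally, the functions $s\mapsto N^{-1}\langle\sum_i\ln(1+sT_i)\rangle$ are analytic and locally uniformly bounded on $\mathbb C\setminus(-\infty,-1]$. They converge to $\mathcal A$ for $s>0$. By Vitali's theorem, their Taylor coefficients $(-1)^{n-1}\tau_n/(nN)$ converge to those of $\mathcal A$. ∎
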